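# Detecting Dense Balls Faster than by Core-Set Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $\mu$-relaxed densest ball problem we are given $m$ points in $\Re^n$ and must find a ball of radius 1 that contains at least as many of them as any ball of radius $1-\mu$. Ben-David, Eiron and Simon solved this problem by searching through $m^{\lceil 1/\mu^2\rceil}$ candidate centers. The optimal core-sets of Bădoiu and Clarkson lower the exponent to $\lceil 1/\mu\rceil-1$, and fewer input points do not in general span a solution.

We halve the leading term of this exponent. For all fixed $0<\mu<1$ and $\delta>0$, we give a randomized algorithm with running time $O(m^{\kappa+1+\delta}n)$, where $\kappa=1/(2\mu-\mu^2)$. There is no loss in the number of covered points. As a consequence, the smallest ball containing $k$ of the points can be $(1+\varepsilon)$-approximated in time $O(m^{1/(2\varepsilon)+2}n)$, in place of $O(m^{\lceil 1/\varepsilon\rceil}n)$.

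The method yields a list of $O(m^{\kappa+\delta})$ centers that competes, in a strong sense, with all balls of radius $1-\mu$ at once. For such lists the exponent $\kappa$ is optimal up to an additive 1.

## 1 Introduction

Locating a region in which an unknown distribution is concentrated is a basic task of un-supervised learning. When the regions are balls of a fixed radius, the task amounts to placing a ball so that it covers as many sample points as possible. Ben-David, Eiron and Simon [6] proved that this is $\mathcal{NP}$-hard, even approximately, and proposed the following relaxation with a margin parameter $\mu$:

> *Given a multi-set $P$ of $m$ points in $\Re^n$, find a ball of radius $1$ that contains at least as many points of $P$ as any ball of radius $1-\mu$.*

Their main algorithmic result [6, Theorem 5.2] is that the relaxation is solvable in polynomial time for each fixed $\mu>0$. Their algorithms derive one candidate center from every choice of $\lceil 1/\mu^2\rceil$ input points.

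Later work on core-sets [5, 3, 4] kept this scheme and reduced the number of points. Put $1+\varepsilon=1/(1-\mu)$. Bădoiu and Clarkson [4] showed that $\lceil 1/\varepsilon\rceil=\lceil 1/\mu\rceil-1$ points suffice and that this number is optimal. The resulting time bound $O(m^{\lceil 1/\varepsilon\rceil}n)$ (see [1], and the account in [14]) is the best earlier bound known to us.

Several related results leave this bound untouched. Faster algorithms exist if a fraction of the points may be lost [5, 10, 12]. Core-sets of about half the size exist if they only have to approximate the *radius* of the smallest enclosing ball [7, 13], but such a core-set need not supply a suitable *center*. For the analogous problem on half-spaces, Diakonikolas, Kane and Manurangsi [9] give complexity-theoretic evidence that the degree of the polynomial must grow as the margin shrinks.

We show that the optimal core-set size is not the optimal exponent. Let

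$$\kappa=\frac{1}{1-(1-\mu)^2}=\frac1{2\mu}+\frac1{2(2-\mu)}.$$

Our algorithm is randomized and solves the relaxed problem in time $O(m^{\kappa+1+\delta}n)$ for any fixed $\delta>0$. This beats core-set enumeration for every $\mu<1/4$. For $\mu=0.01$, the exponent of $m$ is about $10^4$ in [6], it is $99$ with optimal core-sets, and it is below $51.3$ here. If the best ball is known to miss at most $t$ points, the time drops to $t^{\kappa+\delta}mn$, up to logarithmic factors.

The algorithm exploits its own failures. Let $S$ be the set of points in the best ball of radius $1-\mu$. If a unit ball misses $f$ points of $S$ and is not a solution, then it contains fewer than $f$ points outside $S$. It therefore describes $S$ up to $2f$ errors. With this description we run a random *sieve* that leaves only $O(f\log m)$ candidates outside $S$, after which a missed point of $S$ is easy to guess. Thinning the candidates by a factor $N$ succeeds with probability about $N^{-\kappa}$. Successive sieves continue each other's work, so these probabilities multiply to about $m^{-\kappa}$.

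Several ingredients are borrowed. Moving a center towards an uncovered point is the step used in [3]. Our centering routine is a Frank–Wolfe iteration (see [8]). Alternating random filters with re-centering and the removal of dense clusters is the idea of data-dependent hashing, due to Andoni and Razenshteyn [2], where a single close pair has to survive. Our weight update is a discrete relative of Eldan's stochastic localization [11]. Our contribution is a sieve that preserves any bounded number of points of $S$ at the exponent $\kappa$, together with the use of failed balls to obtain the exact count.

Section 2 fixes the terminology and states the known results we use. Section 3 gives two lower bounds for enumeration. Section 4 contains the algorithm and its analysis, and Section 5 lists open questions. One calculation is deferred to the appendix.

## 2 Definitions and Basic Results

### 2.1 The Optimization Problems

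The input is a multi-set $P$ of $m\ge2$ points in $\Re^n$. Copies of a point count as different elements. An *$r$-ball* is a closed Euclidean ball $\bar B(z,r)$. We write $P(z,r)=P\cap\bar B(z,r)$ and $P_z=P(z,1)$.

**Relaxed Densest Closed Ball (DCB$[\mu]$)** Find $z$ such that $|P_z|\ge|P(c,1-\mu)|$ for all $c\in\Re^n$.

**Smallest $k$-Enclosing Ball** Given also $1\le k\le m$, find a ball of minimum radius that contains at least $k$ points of $P$.

Throughout, $0<\mu<1$ is fixed, $r=1-\mu$ and $\kappa=1/(1-r^2)$. Running time counts arithmetic operations on reals (including comparisons and square roots) and uniform random choices from ranges of size $O(m)$. Constants hidden in $O(\cdot)$ and in $\mathrm{polylog}(m)$ may depend on the fixed parameters, but never on $m$, $n$ or the points.

### 2.2 Clusters and Dominating Centers

**Definition 2.1** *A* cluster *is a set of the form $S=P(c,r)$. For $\Gamma\ge1$, a center $z$* $\Gamma$-dominates *a set $S\subseteq P$ if*

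$$|P_z\setminus S|\ \ge\ \Gamma\,|S\setminus P_z| .$$

*A list of centers is* $\Gamma$-dominating *if every cluster is $\Gamma$-dominated by one of its members.*

A dominating ball thus gains $\Gamma$ new points for each point of $S$ that it misses. For $\Gamma=1$ the condition is $|P_z|\ge|S|$, so DCB$[\mu]$ asks for a center that 1-dominates a largest cluster. A center that $\Gamma$-dominates a set also $\Gamma$-dominates each of its subsets.

For a probability distribution $\pi$ on $P$, let $D(\pi,x)=\sum_p\pi(p)\|p-x\|^2$. If $z$ is the mean of $\pi$, we call $v=D(\pi,z)$ the *variance* of $\pi$. For every $x$,

$$D(\pi,x)=v+\|z-x\|^2. \tag{1}$$

### 2.3 Some Known Results

**Theorem 2.2 (Bădoiu and Clarkson, [4])** *Let $S$ be a non-empty finite subset of an $r$-ball, and let $\varepsilon>0$. There is a subset of $S$ with at most $\lceil1/\varepsilon\rceil$ points whose smallest enclosing ball has a center $c'$ satisfying $S\subseteq\bar B(c',(1+\varepsilon)r)$.*

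**Theorem 2.3 (Ville, [15])** *If $X_0,X_1,\dots$ is a non-negative supermartingale with $X_0\le x$ for a constant $x>0$, then $\Pr[\exists i: X_i>Kx]\le1/K$ for every $K>0$.*

## 3 Limits of Enumeration

The three algorithms of [6], like core-set enumeration, output a center in the affine hull of a few input points. The regular simplex, the tight example of [4], shows how many points this requires.

**Lemma 3.1** *Let $\mu<1/2$ and $K=\lceil1/\mu\rceil-1$. There is an input for which no solution of DCB$[\mu]$ lies in the affine hull of fewer than $K$ input points.*

**Proof:** Take the $K$ vertices of a regular simplex with circumradius $r$. A solution must cover all of them. The distance from a vertex to the affine hull of the others is $rK/(K-1)$, which exceeds 1 because $K\mu<1$. □

For arbitrary centers, a large simplex gives a bound with about half this exponent.

**Theorem 3.2** *For each $\mu$ there is a $\Gamma$ such that, for all large $m$, some set of $m$ points admits no $\Gamma$-dominating list with fewer than $\Omega(m^{\lceil\kappa\rceil-1})$ members.*

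**Proof:** Let $K=\lceil\kappa\rceil-1\ge1$. Since $1-1/K<1-1/\kappa=r^2$, we can fix $\varrho>1$ with $\varrho^2(1-1/K)\le r^2$. Let $P=\{\varrho e_1,\dots,\varrho e_m\}\subset\Re^m$.

Any $j$ of these points have squared distance $\varrho^2(1-1/j)$ from their mean, and the other points have squared distance $\varrho^2(1+1/j)>1$ from it. Hence every $K$-subset of $P$ is a cluster. By (1), a 1-ball contains at most $j_0=\varrho^2/(\varrho^2-1)$ points.

For $\Gamma>j_0$, a center therefore $\Gamma$-dominates a cluster only if its 1-ball contains the whole cluster. A $\Gamma$-dominating list must have at least $2^{-j_0}\binom mK$ members. □

## 4 Faster Computation of Dense Balls

All our algorithms repeat one short random experiment. A *trial* is a randomized procedure that runs in time $O(mn\log m)$ and records $O(\log m)$ centers. Fix $\Gamma\ge1$. We call a trial *$\theta$-successful* if, for every input $P$ and every non-empty cluster $S$, it records a center that $\Gamma$-dominates $S$ with probability at least

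$$\frac{(|P\setminus S|+1)^{-\theta}}{\mathrm{polylog}(m)}. \tag{2}$$

**Lemma 4.1** *For all fixed $\Gamma\ge1$ and $\theta>\kappa$, there is a $\theta$-successful trial.*

We first derive our results from this lemma. The main one is the following.

**Theorem 4.2** *Fix $0<\mu<1$ and $\delta>0$, and let $\kappa=1/(2\mu-\mu^2)$. There is a randomized algorithm that solves DCB$[\mu]$ with probability at least $1-1/m$ in time*

$$O(m^{\kappa+1+\delta}\,n).$$

*In particular, time $O(m^{1/(2\mu)+3/2}\,n)$ suffices. If the algorithm is given a number $t\ge1$ such that some $(1-\mu)$-ball misses at most $t$ points, then time $t^{\kappa+\delta}\,mn\,\mathrm{polylog}(m)$ suffices.*

**Proof:** Take $\Gamma=1$ and $\theta=\kappa+\delta/2$, and put $t=m$ if no bound is given. A largest cluster $S$ has $|P\setminus S|\le t$. By (2), with probability at least $1-1/m$, one of $t^\theta\,\mathrm{polylog}(m)$ independent trials records a center $z$ with $|P_z|\ge|S|$. We compute $|P_z|$ for each recorded center in time $O(mn)$ and output the best one. The second bound follows from $\kappa<1/(2\mu)+1/2$. □

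The next result matches Theorem 3.2 up to a factor $O(m^{1+\delta})$.

**Theorem 4.3** *For all fixed $\Gamma\ge1$ and $\delta>0$, every input has a $\Gamma$-dominating list of $O(m^{\kappa+\delta})$ centers. Such a list can be computed with probability at least $1-1/m$ in time $O(m^{\kappa+1+\delta}n)$.*

**Proof:** Let $\theta=\kappa+\delta/2$, and fix $r'\in(r,1)$ with $1/(1-r'^2)<\theta$. By Theorem 2.2, there is a family of $m^{O(1)}$ non-empty sets of the form $P(c',r')$ such that every cluster is contained in one of them. It suffices to dominate these sets. Apply Lemma 4.1 with $r'$ in place of $r$. By the union bound, the centers recorded in $m^\theta\,\mathrm{polylog}(m)$ trials dominate all of them with the stated probability. □

**Corollary 4.4** *For every fixed $\varepsilon>0$, a ball that contains at least $k$ points and has radius at most $1+\varepsilon$ times the minimum can be found with probability at least $1-1/m$ in time $O(m^{1/(2\varepsilon)+2}n)$.*

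**Proof:** Let $\varrho_*$ be the minimum radius. In time $O(m^2n)$ we find the minimum radius $\varrho_0$ among balls that contain $k$ points and are centered at an input point. Then $\varrho_0/2\le\varrho_*\le\varrho_0$, and we may assume $\varrho_0>0$.

Fix $\varepsilon'\in(0,\varepsilon)$ with $2\varepsilon'+\varepsilon'^2>2\varepsilon$. A geometric progression starting at $\varrho_0/2$ gives $O(1)$ radii, one of which lies between $(1+\varepsilon')\varrho_*$ and $(1+\varepsilon)\varrho_*$. For each of them, scale this radius to 1 and apply Theorem 4.2 with $1-\mu=1/(1+\varepsilon')$. Return the smallest resulting ball that contains $k$ points. The time bound holds because $\kappa=1+1/(2\varepsilon'+\varepsilon'^2)<1+1/(2\varepsilon)$. □

It remains to prove Lemma 4.1. Subsection 4.1 reduces it to inputs of bounded diameter. Subsection 4.2 builds a trial from an abstract sieve, and Subsections 4.3 and 4.4 construct the sieve.

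From now on $\Gamma$ and $\theta>\kappa$ are fixed, and "dominates" means "$\Gamma$-dominates". The number $m\ge2$ need only be an upper bound on $|P|$. Choose a small $\alpha>0$ and a large integer $b$ such that

$$\eta\stackrel{\triangle}{=}1-r^2-4\alpha>0\qquad\text{and}\qquad \frac1\eta+\frac1b\le\theta .$$

We also use the constants

$$\Delta=3^{b+1},\qquad J=\left\lceil\frac{\Delta^2}{\mu^2r}\right\rceil,\qquad M=\left\lceil\frac{\Gamma\Delta^2}{\alpha}\right\rceil,\qquad \beta=\frac{\alpha}{2\Delta^2}.$$

### 4.1 Reduction to Bounded Inputs

We call $(P,c)$ *bounded* if $P\cup\{c\}$ has diameter at most $\Delta$. The reduction is a standard ball-growing argument.

**Lemma 4.5** *Suppose that a trial, defined for inputs of diameter at most $\Delta$, satisfies (2) with exponent $1/\eta$ whenever $S=P(c,r)$ is non-empty and $(P,c)$ is bounded. Then there is a $\theta$-successful trial.*

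**Proof:** Draw $j\in\{0,\dots,b-1\}$ and $p_0\in P$ uniformly. Run the given trial on $P'=P(p_0,2\cdot3^j)$, whose diameter is at most $\Delta$.

Let $S=P(c,r)\ne\emptyset$ and $t=|P\setminus S|$. If $p_0\in P(c,3^j)$, then $(P',c)$ is bounded and $S\subseteq P'\subseteq P(c,3^{j+1})$. In this case, a center that dominates $S$ within $P'$ also dominates it within $P$.

If $t<|P|/2$, then $j=0$ and $p_0\in S$ hold with probability at least $1/(2b)$, and (2) follows.

Suppose that $t\ge|P|/2$, and let $m_j=|P(c,3^j)|$. Since $m_0\ge1$ and $m_b\le|P|$, some $j<b$ satisfies $m_{j+1}\le|P|^{1/b}m_j$. For this $j$ and $p_0\in P(c,3^j)$ we have $|P'\setminus S|+1\le m_{j+1}$. Up to a polylogarithmic factor, the success probability is therefore at least

$$\frac{m_j}{|P|}\,m_{j+1}^{-1/\eta}\ \ge\ |P|^{-1-1/b}\,m_{j+1}^{1-1/\eta}\ \ge\ |P|^{-1/b-1/\eta}\ \ge\ (2t)^{-\theta}.$$

The second inequality uses $\eta<1$. □

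For the rest of the section, $P$ has diameter at most $\Delta$. This is all that the time bounds require. In every statement about $S$ we assume in addition that $S=P(c,r)$ and that $(P,c)$ is bounded. The algorithms know neither $c$ nor $S$.

### 4.2 A Generic Trial

A pair $(a,f)$, consisting of a center and a positive integer, is *valid* if $a$ does not dominate $S$ and $|S\setminus P_a|\le f$. By Definition 2.1, a valid pair satisfies

$$|P_a\setminus S|\le\Gamma f. \tag{3}$$

**Definition 4.6** *A* sieve *is a randomized procedure that receives $U\subseteq P$ and a pair $(a,f)$, runs in time $O(mn\log m)$, records $O(\log m)$ centers, and returns a subset $U'\subseteq U$. For some $\Lambda=O(\log m)$, it must have the following two properties whenever $(a,f)$ is valid.*

**S1** *If no recorded center dominates $S$, then $|U'\setminus S|\le\Lambda f$.*

**S2** *For every fixed $Q\subseteq U\cap S$ with $|Q|\le J$,*

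$$\Pr[Q\subseteq U']\ \ge\ \frac1\Lambda\left(1+\frac{|U\setminus S|}{f}\right)^{-1/\eta}.$$

We may assume that $\Lambda\ge2+\log_2m$.

**Algorithm 4.7:**

1. Set $U=P$. Let $a_0$ be the first point of $P$, and record it.
2. For $i=0,\dots,J-1$ do:
   - (a) Draw $f$ uniformly from the powers of two in $[1,2m)$.
   - (b) Run the sieve on $U$ and $(a_i,f)$. Keep its recorded centers, and replace $U$ by its output.
   - (c) Draw $q_i$ uniformly from $U\setminus P_{a_i}$, halting if this set is empty.
   - (d) Record $a_{i+1}=(1-\mu)a_i+\mu q_i$.

**Lemma 4.8** *Given a sieve, Algorithm 4.7 is a trial that satisfies (2) with exponent $1/\eta$.*

**Proof:** The bounds on the time and on the number of centers hold because $J$ is constant.

If $q_i\in S\setminus P_{a_i}$, then $\|q_i-c\|\le r$ and $\|q_i-a_i\|>1$. Hence

$$\|a_{i+1}-c\|^2=r\|a_i-c\|^2+\mu\|q_i-c\|^2-\mu r\|q_i-a_i\|^2\le\|a_i-c\|^2-\mu^2r. \tag{4}$$

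Call a sequence $(q_0,\dots,q_{j-1})$ a *route* if the centers that it defines through Step 2(d) satisfy two conditions:

- for each $i<j$, the center $a_i$ does not dominate $S$ and $q_i\in S\setminus P_{a_i}$;
- the center $a_j$ dominates $S$.

Write $d_i=|S\setminus P_{a_i}|$. A center that does not dominate $S$ misses at least one point of $S$. So we may draw $q_i$ uniformly from $S\setminus P_{a_i}$ until a dominating center appears. By (4), this takes at most $J$ steps. Thus all routes have length at most $J$, and

$$\sum_{\text{routes}}\ \prod_{i<j}\frac1{d_i}=1. \tag{5}$$

For the analysis we modify the algorithm: once a dominating center has been recorded, Step 2(c) draws from $S\setminus P_{a_i}$. This does not change the probability that a dominating center is ever recorded.

Fix a route, and let $Q$ be the set of its points. Let $f_i$ be the power of two in $[d_i,2d_i)$, and put

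$$N_0=|P\setminus S|+1,\qquad N_{i+1}=\min\{N_i,\Lambda f_i\}.$$

The modified algorithm is *on track* after $i$ iterations if it has drawn the first $i$ points of the route and at least one of the following holds:

- a dominating center has been recorded;
- $Q\subseteq U$ and $|U\setminus S|\le N_i$.

It is on track at the start. Given any history that is on track after $i<j$ iterations, we claim that it stays on track with probability at least

$$\frac1{3\Lambda^3d_i}\left(1+\frac{N_i}{f_i}\right)^{-1/\eta}. \tag{6}$$

If a dominating center has already been recorded, the probability is $1/d_i$. Otherwise, Step 2(a) selects $f_i$ with probability at least $1/\Lambda$, and $(a_i,f_i)$ is valid. By S2, the sieve then retains $Q$ with probability at least $\Lambda^{-1}(1+N_i/f_i)^{-1/\eta}$. Suppose that it does. If the sieve records a dominating center, $q_i$ is drawn with probability $1/d_i$. If it does not, then S1 shows that the new set $U$ satisfies $|U\setminus S|\le N_{i+1}$, and

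$$|U\setminus P_{a_i}|\le\Lambda f_i+d_i\le3\Lambda d_i .$$

Since $q_i\in U\setminus P_{a_i}$, it is drawn with probability at least $1/(3\Lambda d_i)$. This proves (6).

By the definition of $N_{i+1}$, we have $1+N_i/f_i\le2\Lambda N_i/N_{i+1}$. The product of the bounds (6) therefore telescopes. Since $N_j\ge1$, the whole route is drawn with probability at least

$$\left(3\Lambda^3(2\Lambda)^{1/\eta}\right)^{-J}N_0^{-1/\eta}\prod_{i<j}\frac1{d_i}.$$

No route is a proper prefix of another, so these events are disjoint. In each of them the dominating center $a_j$ is recorded. Summing with the help of (5) proves the lemma. □

### 4.3 The Centering Algorithm

The sieve will maintain a distribution $\lambda$ on its candidates. The following deterministic routine returns a center of one of two kinds. A *narrow* center covers a fixed fraction of $\lambda$ and nearly all of $P_a$. A *wide* center certifies that $\lambda$ is far from $c$ on average.

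**Algorithm 4.9:** The input is a distribution $\lambda$ on $P$ and a pair $(a,f)$.

1. Set $\pi=\lambda$.
2. Compute the mean $z$ and the variance $v$ of $\pi$. Execute the first case that applies:
   - (a) If $D(\lambda,z)>v+\alpha$, set $\xi=\lambda$.
   - (b) If $v\ge1-2\alpha$, return $z$ as *wide*.
   - (c) If $|P_a\setminus P_z|<Mf$, return $z$ as *narrow*.
   - (d) Otherwise, let $\xi$ be the uniform distribution on $P_a\setminus P_z$.
3. Replace $\pi$ by $(1-\beta)\pi+\beta\xi$, and go to Step 2.

**Lemma 4.10** *Algorithm 4.9 runs in time $O(mn)$ and returns a point $z$ in the convex hull of $P$.*

1. *If $z$ is narrow, then $\lambda(P_z)\ge\alpha$ and $|P_a\setminus P_z|<Mf$.*
2. *If $z$ is wide and $(a,f)$ is valid, then*

$$D(\lambda,c)-\|z-c\|^2-\eta D(\lambda,z)\ \ge\ r^2+2\alpha. \tag{7}$$

**Proof:** Whenever Step 3 is reached, we have $D(\xi,z)>v+\alpha$. In case (d) this holds because $D(\xi,z)>1$ and $v<1-2\alpha$. Step 3 moves the mean by at most $\beta\Delta$. By (1), the new variance is at least

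$$(1-\beta)v+\beta(v+\alpha)-\beta^2\Delta^2=v+\frac{\alpha^2}{4\Delta^2}.$$

The variance never exceeds $\Delta^2$. So there are $O(1)$ iterations, each taking time $O(mn)$.

At termination we have $D(\lambda,z)\le v+\alpha$. For a narrow center this gives $D(\lambda,z)<1-\alpha$, and Markov's inequality yields $\lambda(P_z)\ge\alpha$.

Now let $z$ be wide and $(a,f)$ valid. Each distribution $\xi$ from case (d) is uniform on at least $Mf$ points of $P_a$. By (3), at most $\Gamma f$ of them lie outside $S$. With the final values of $\pi$ and $v$, we get

$$D(\xi,c)\le r^2+\frac{\Gamma\Delta^2}{M}\le r^2+\alpha<1-2\alpha\le v\le D(\pi,c).$$

The distribution $\pi$ is a mixture of $\lambda$ and such distributions $\xi$. It follows that $D(\lambda,c)\ge D(\pi,c)=v+\|z-c\|^2$. The left side of (7) is therefore at least

$$v-\eta(v+\alpha)\ \ge\ (1-\eta)(1-2\alpha)-\eta\alpha\ \ge\ 1-\eta-2\alpha\ =\ r^2+2\alpha.\qquad\square$$

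The last line is the source of the exponent $\kappa$: it allows $\eta$ to approach $1-r^2$.

### 4.4 The Reweighting Sieve

Let $h>0$ be a small constant, to be fixed by Lemma 4.11. For a center $z$ and a sign vector $g\in\{-1,1\}^n$, define

$$\phi_p(g)=\exp\left(\eta h\,(p-z)\cdot g-\frac{\eta h^2}{2}\left(\|p-z\|^2-r^2-\alpha\right)\right).$$

The sieve draws $g$ uniformly and multiplies the weight of $p$ by $\phi_p(g)$. In the analysis we compare this with drawing $g$ with a slight bias towards $c-z$. Let

$$\psi(y)=\sum_{j=1}^n\ln\cosh y_j,\qquad \ell(g)=\exp\big(h\,(c-z)\cdot g-\psi(h(c-z))\big).$$

Then $2^{-n}\ell(g)$ is a probability distribution on $\{-1,1\}^n$. We call it the *biased distribution* and write $\mathrm E^*$ for its expectation. Put $s=\alpha/2$.

**Lemma 4.11** *There are constants $h,\tau>0$, depending only on $r$, $\alpha$ and $\Delta$, with the following property. If $z$ lies in the convex hull of $P$ and $\lambda$ satisfies (7), then*

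1. $\sum_p\lambda(p)\,\mathrm E^*[\phi_p]\le1$,
2. $\mathrm E^*[(\ell^\eta/\phi_q)^s]\le e^{-\tau}$ *for every $q\in S$,*
3. $\mathrm E^*[\ell]\le2$.

*These bounds remain true if each $\phi_p(g)$ is replaced by a positive number whose logarithm is within $h^4$ of $\ln\phi_p(g)$.*

The proof is a second-order expansion and appears in the appendix. Informally, under the bias the total weight does not grow, while the weight of each point of $S$ keeps up with $\ell^\eta$. By decreasing $\tau$, we may assume that $(1+\alpha)^{-s}\le e^{-\tau}$.

The last sentence of the lemma lets us avoid exact exponentials. The exponent $x$ in $\phi_p(g)$ satisfies $|x|=O(\sqrt n)$. Hence $(1+x/2^j)^{2^j}$ is accurate enough for some $j=O(\log(2n))$, and it is obtained by $j$ squarings. Below, $\phi_p$ stands for this approximation.

Let $C=5(5J)^{1/s}$, and let $T=O(\log m)$ be the least positive integer with

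$$C(m+1)\,e^{-\tau(T-1)/s}<1/5. \tag{8}$$

**Algorithm 4.12:** The input is $U\subseteq P$ and a pair $(a,f)$.

1. Set $U'=U\cap P_a$ and $A=U\setminus P_a$. Give each $p\in A$ the weight $w_p=1$.
2. Perform the following round $T$ times:
   - (a) Move the $f$ heaviest points of $A$ to $U'$, or all of them if there are fewer. Break ties by input order. If $A$ is now empty, end the round.
   - (b) Let $\lambda$ be the distribution on $A$ proportional to the weights. Run Algorithm 4.9 on $\lambda$ and $(a,f)$, and record its output $z$.
   - (c) If $z$ is narrow, move $A\cap P_z$ to $U'$ and multiply the remaining weights by $1+\alpha$.
   - (d) If $z$ is wide, draw $g\in\{-1,1\}^n$ uniformly and multiply each $w_p$, $p\in A$, by $\phi_p(g)$.
3. Return $U'$.

**Lemma 4.13** *Algorithm 4.12 is a sieve.*

**Proof:** Each round takes time $O(mn)$ and records at most one center. Assume that $(a,f)$ is valid.

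We begin with S1. By (3), Step 1 puts at most $\Gamma f$ points outside $S$ into $U'$. Step 2(a) adds at most $f$ points per round. A narrow center $z$ satisfies

$$|S\setminus P_z|\le|S\setminus P_a|+|P_a\setminus P_z|\le(M+1)f .$$

If it does not dominate $S$, then $|P_z\setminus S|\le\Gamma(M+1)f$. So if no recorded center dominates $S$, we have

$$|U'\setminus S|\le\big(\Gamma+T+T\Gamma(M+1)\big)f. \tag{9}$$

We turn to S2. Let $N=1+|U\setminus S|/f$. Then $N\le m+1$, and initially $|A|\le Nf$. Consider the *biased run*, in which every $g$ is drawn from the biased distribution for the current center $z$.

Let $\ell_i=\ell(g)$ if round $i$ draws a vector $g$, and let $\ell_i=1$ otherwise. Put $L_i=\ell_1\cdots\ell_i$ and $L_0=1$. The probability of any history of $i$ rounds in the biased run is $L_i$ times its probability in the actual run. Using the set $A$ and the weights after round $i$, define

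$$W_i=\sum_{p\in A}w_p,\qquad Y_i=\sum_{q\in Q\cap A}\left(\frac{L_i^\eta}{w_q}\right)^s .$$

In the biased run, $W_i$ and $e^{\tau i}Y_i$ are non-negative supermartingales, for the following reasons.

- Removing points from $A$ can only decrease the two sums, and both vanish once $A$ is empty.
- A narrow round multiplies the total weight by at most $(1-\alpha)(1+\alpha)\le1$, by Lemma 4.10. It multiplies each remaining term of the second sum by $(1+\alpha)^{-s}\le e^{-\tau}$.
- In a wide round (7) holds, so parts 1 and 2 of Lemma 4.11 apply.

Moreover, $1/L_i$ is a martingale, since $\mathrm E^*[1/\ell]=1$. Apply Theorem 2.3 with $K=5$ to these three sequences. Apply Markov's inequality, with part 3 of Lemma 4.11, to each $\ell_i$. With biased probability at least $1/5$, we obtain

$$W_i\le5Nf,\qquad Y_i\le5Je^{-\tau i},\qquad L_i\ge1/5,\qquad \ell_i\le10T\qquad\text{for all }i\le T. \tag{10}$$

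Call an index $i\in\{0,\dots,T-1\}$ *open* if some $q\in Q$ is still in $A$ after Step 2(a) of round $i+1$. The first $i$ rounds determine whether $i$ is open. Let $\sigma$ be the first index that is not open, if there is one. Points leave $A$ only for $U'$, so $Q\subseteq U'$ whenever $\sigma$ exists.

Suppose that (10) holds and that $i$ is open because of $q$. After round $i$, the set $A$ contained $f$ points at least as heavy as $q$. Thus $w_q\le W_i/f\le5N$, and

$$L_i^\eta\ \le\ w_q\,Y_i^{1/s}\ \le\ CN\,e^{-\tau i/s}. \tag{11}$$

Since $L_i^\eta\ge1/5$, inequalities (8) and (11) show that $T-1$ is not open. Hence $\sigma$ exists. If $\sigma\ge1$, then $\sigma-1$ is open, and

$$L_\sigma=\ell_\sigma L_{\sigma-1}\le10T(CN)^{1/\eta}.$$

This bound on $L_\sigma$ also holds if $\sigma=0$. For the actual run, we conclude that

$$\Pr[Q\subseteq U']\ \ge\ \sum_{i<T}\Pr[\sigma=i]\ =\ \sum_{i<T}\mathrm E^*\!\left[\frac{\mathbf 1_{\{\sigma=i\}}}{L_i}\right]\ \ge\ \frac{(CN)^{-1/\eta}}{50T}. \tag{12}$$

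By (9) and (12), S1 and S2 hold when $\Lambda$ is a sufficiently large constant multiple of $T$. □

Lemmas 4.13, 4.8 and 4.5 together prove Lemma 4.1. This completes the proofs of Theorems 4.2 and 4.3 and of Corollary 4.4.

## 5 Conclusions

We close with the limits of these results and some open questions.

- Our algorithm is randomized, whereas core-set enumeration is deterministic. We do not know whether the exponent $1/(2\mu)+O(1)$ can be reached deterministically.
- Theorems 3.2 and 4.3 determine the exponent of $\Gamma$-dominating lists, for large fixed $\Gamma$, up to an additive 1. They give no lower bound on the time needed for DCB$[\mu]$. An algorithm that relies on $\Gamma=1$, or on the cluster being a largest one, might be faster.
- Core-sets yield $O(m^{\lceil1/\mu\rceil-1})$ unit balls such that every cluster is *contained* in one of them. We leave open whether $m^{1/(2\mu)+O(1)}$ balls suffice for this stronger property.
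- The parameter $m$ counts multiplicities. Our bounds do not cover points that carry large weights written in binary.
- The gain is in the degree of the polynomial. The constants and the powers of $\log m$ grow rapidly as $\mu$ and $\delta$ decrease, and we have not tried to optimize them.

## A Proof of Lemma 4.11

Let $0<h\le1$. All $O(h^4)$ terms below have constants that depend only on $\Delta$. In particular, they do not depend on $n$ or $g$.

Integrating $x-x^3/3\le\tanh x\le x$, which holds for $x\ge0$, gives $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$ for all real $x$. Since $\sum_jy_j^4\le\|y\|^4$, we have

$$\left|\psi(y)-\tfrac12\|y\|^2\right|\le\tfrac1{12}\|y\|^4 .$$

Put $u=c-z$. Since $(P,c)$ is bounded and $z$ lies in the convex hull of $P$, the vectors $u$, $p-z$ and $p-c$ have norm at most $\Delta$ for all $p\in P$. For every $y$ with $\|y\|\le\Delta$,

$$\ln\mathrm E^*[e^{h\,y\cdot g}]=\psi(h(u+y))-\psi(hu)=h^2\left(u\cdot y+\tfrac12\|y\|^2\right)+O(h^4). \tag{13}$$

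**Part 1.** Let $x=p-z$, and apply (13) with $y=\eta x$. Since $2u\cdot x-\|x\|^2=\|u\|^2-\|p-c\|^2$, we get

$$\ln\mathrm E^*[\phi_p]=\frac{\eta h^2}{2}\left(\|u\|^2-\|p-c\|^2+\eta\|p-z\|^2+r^2+\alpha\right)+O(h^4).$$

The bracket is bounded in terms of $\Delta$. Hence $\mathrm E^*[\phi_p]$ equals 1 plus the right side, up to a further $O(h^4)$. Averaging over $\lambda$ and using (7) gives

$$\sum_p\lambda(p)\,\mathrm E^*[\phi_p]\ \le\ 1-\frac{\eta\alpha h^2}{2}+O(h^4). \tag{14}$$

**Part 2.** Let $d=q-c$, so that $\|d\|\le r$ and $q-z=d+u$. From the definitions,

$$\ln\frac{\ell^\eta}{\phi_q}=-\eta h\,d\cdot g+\frac{\eta h^2}{2}\left(\|d\|^2+2\,u\cdot d-r^2-\alpha\right)+O(h^4).$$

Multiply by $s$ and apply (13) with $y=-s\eta d$. The terms containing $u\cdot d$ cancel, and we obtain

$$\ln\mathrm E^*\!\left[\left(\frac{\ell^\eta}{\phi_q}\right)^{s}\right]=\frac{s\eta h^2}{2}\left((1+s\eta)\|d\|^2-r^2-\alpha\right)+O(h^4)\ \le\ -\frac{s\eta\alpha h^2}{4}+O(h^4). \tag{15}$$

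The inequality uses $\|d\|^2\le r^2$ and $s\eta\|d\|^2\le s=\alpha/2$.

**Part 3.** Applying (13) with $y=u$ gives

$$\ln\mathrm E^*[\ell]=h^2\|u\|^2+O(h^4)\le h^2\Delta^2+O(h^4). \tag{16}$$

Changing each $\ln\phi_p(g)$ by at most $h^4$ affects only the $O(h^4)$ terms in (14) and (15). For a sufficiently small constant $h$, inequalities (14), (15) and (16) give the three assertions, with $\tau=s\eta\alpha h^2/8$. □
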